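# Deciding Equivalence of Liberal Schemas and of Single-Pass Programs on Forests without Data Equality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the equivalence problem for single-pass heap-manipulating programs. The programs start on a finite forest, may update pointers and data, allocate and free cells, and compare pointers. They process data through uninterpreted functions and relations, with no equality test on data. Two programs are equivalent if on every input they both diverge, both violate memory safety, or both return the same outputs and the same heap, with fresh cells supplied in a fixed order. We prove that equivalence is decidable. The case without a heap gives the decidability of strong equivalence for Paterson's liberal program schemas, which to our knowledge has been open since their introduction in 1967. The proof rests on an algebraic result: in characteristic two, a nonzero noncommutative polynomial with a branching program of size $s$ is nonzero on matrices of dimension $s^{o(1)}$ over an extension field.

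## 1 Introduction

Few classes of programs over unbounded heaps can be verified without user-supplied invariants. Mathur, Murali, Krogmeier, Madhusudan and Viswanathan [2020] found one that contains many library routines on lists and trees. They showed that memory safety is decidable for programs that make a single pass over a forest and treat data as uninterpreted, and they asked how to verify richer postconditions.

A natural complete specification of a library routine is another routine. After rewriting an insertion or a merge, we want to know that the new code leaves the same heap as the old code and terminates on the same inputs. The usual reduction to assertion checking runs both programs and compares the results, but the combined program makes two passes. Interleaving does not repair this, because the programs may advance through different parts of the input at unrelated speeds.

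*We show that equivalence of single-pass programs on finite forests is nevertheless decidable, provided data is tested only by uninterpreted relations.* One equality test on data makes the problem undecidable (Proposition 3).

### 1.1 Single Passes and Liberal Schemas

The problem contains two classical ones. Read-only programs on several lists include deterministic multitape automata, whose equivalence problem stood for thirty years before Harju and Karhumäki [1991] solved it. Programs without a heap include the *liberal schemas* of Paterson [1967], the flowcharts that never compute a term twice. For these, equivalence was known to be decidable only under further restrictions (Section 8).

**Example 1.** Consider a list of lists. A program walks down the outer list, leaves a pointer halfway through one inner list, and moves on. Much later it resumes that inner list, in lockstep with another. It uses three pointers and never revisits a cell. Yet the postponed list can be any one of unboundedly many, and a second program may postpone different ones. So the two programs share no evident division of the input into a fixed number of tapes.

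### 1.2 Bounding a Counterexample with Small Matrices

We bound the size of a smallest counterexample. First we express the difference of the two programs by an automaton $\mathcal A$ that reads a tree with $K$ heads and counts its runs modulo two. Let $\mathcal A$ have $N$ states, and let $n$ be the least size of a tree on which it is nonzero. Suppose that a weighted tree automaton with $d$ states has nonzero correlation with $\mathcal A$ on trees of size $n$. A product construction then gives $n<Nd^K$. The counterexample itself gives $d=n$, which is useless. We achieve $d=n^{o(1)}$, and the inequality then bounds $n$.

**Technical Challenges.** Even for words, this compression asks for very small matrices on which a given noncommutative polynomial is nonzero. We merge segments of the word in rounds. Each round needs a counter, and a separate counter for each round would bring the dimension back to $n$. In characteristic two, the Weyl algebra lets all rounds use the same counter. We must also handle infinite executions, and the sharing of subterms, which makes counterexamples graphs rather than trees.

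Our contributions are the following.

- A decision procedure for equivalence of single-pass programs on finite forests without data equality, and hence for liberal schemas (stated in Section 2, completed in Section 7).
- A reduction to machines that query each term once, and finite descriptions of their counterexamples (Sections 3 and 4).
- A subpolynomial bound on the dimension of matrices that detect a noncommutative branching program in characteristic two (Section 5).
- A small-witness theorem for multi-head tree automata over $\mathbb F_2$ (Section 6).

## 2 Preliminaries

We write $[r]=\{1,\dots,r\}$. Logarithms are binary.

### 2.1 Syntax of Programs

Let $x,y$ range over location variables, $a,b$ over data variables, and $\mathbf c$ over tuples of data variables. Let $p$ be a pointer field, $d$ a data field, $f$ a function symbol and $R$ a relation symbol. The atomic statements are

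$$x:=y,\quad x:=\mathtt{NIL},\quad x:=y.p,\quad y.p:=x,\quad \mathbf{alloc}(x),\quad \mathbf{free}(x),$$

$$a:=b,\quad a:=y.d,\quad y.d:=a,\quad a:=f(\mathbf c).$$

The tests are $x=y$, $x=\mathtt{NIL}$ and $R(\mathbf c)$. A *program* is a finite deterministic flowchart built from these. This is the language of Mathur et al. [2020], with relations in place of data equality.

### 2.2 Inputs and Outcomes

Programs under comparison share their variables, fields and symbols. They also share a tuple of *output* variables and a set of *root* variables, each root having an associated set of pointer fields.

An *input* interprets the function and relation symbols over a nonempty data domain, assigns values to the data variables, and supplies a heap. Each root is $\mathtt{NIL}$ or points to a finite tree built from its pointer fields. These trees are disjoint, and their cells are the initially allocated ones. The heap also has fresh cells $e_1,e_2,\dots$, and the $i$-th allocation returns $e_i$. All other pointers and location variables start as $\mathtt{NIL}$. Data fields are arbitrary.

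The *outcome* of a program on an input is one of the following:

- divergence;
- an error, if it dereferences or frees $\mathtt{NIL}$ or a freed cell;
- on termination, the output values, the set of allocated cells, and the contents of their fields.

Two programs are *equivalent* if they have the same outcome on every input. Fresh cells are compared literally, not up to renaming.

In a *Herbrand input*, cells and data values are terms. The initial value of a variable $x$ is the constant $\hat x$, and that of a field $h$ of a cell $v$ is $h(v)$, except where these are $\mathtt{NIL}$. Function symbols build terms, and relations are arbitrary. Every input determines a Herbrand input with the same forest, by pulling its relations back along term evaluation. A program follows the same path on both, and the Herbrand outcome evaluates to the original one. Hence equivalence can be tested on Herbrand inputs alone.

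### 2.3 Single-Pass Programs

**Definition 1.** A program is *single-pass* if the following holds in every execution on a Herbrand input. Once a value other than $\mathtt{NIL}$ has been held by some variable and later by none, no variable holds it again.

This restates the memoizing condition of Mathur et al. [2019, 2020] for our language. We take it as a promise on the given programs.

**Theorem 1.** *Equivalence of single-pass programs, with the syntax and semantics above, is decidable in elementary time.*

A program without location variables is a program schema, and equivalence is then the classical strong equivalence. A schema is *liberal* if no Herbrand execution computes the same term in two function assignments. Such a schema is single-pass.

**Corollary 2.** *Strong equivalence of liberal program schemas (without equality tests) is decidable.*

The two-head technique of Luckham, Park and Paterson [1970] shows why we exclude data equality.

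**Proposition 3.** *It is undecidable whether a single-pass program $S$ is equivalent to "if $a=b$ then diverge else $S$", where $a,b$ are data variables.*

*Proof.* Take an instance $(u_i,v_i)_i$ of Post's correspondence problem over $\{0,1\}$. Unary relations on $t,f(t),f^2(t),\dots$ let a data value $t$ spell a sequence over any fixed alphabet. The program $S$ reads a nonempty index sequence $i_1\dots i_m$ from a third variable. As it does so, it advances $a$ and $b$ by $f$ and checks that their sequences begin with $u_{i_1}\cdots u_{i_m}\#$ and $v_{i_1}\cdots v_{i_m}\#$. It halts if the checks succeed and diverges otherwise. This program is liberal. It halts on some input with $a=b$ exactly when the instance has a solution. ∎

## 3 From Heap-Manipulating Programs to Term Machines

We first remove the heap and the outputs. Fix a finite signature $\Sigma$ of symbols of positive arity, and a subset $\Sigma_{\rm fin}$. Terms are built over one constant $\iota$. An *oracle* assigns a bit to every term other than $\iota$, and assigns $1$ to only finitely many terms whose top symbol is in $\Sigma_{\rm fin}$.

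**Definition 2.** A *term machine* has finitely many states, each with at most $k$ registers. The initial state has one register, holding $\iota$. A state accepts, rejects, or *queries* the term $t$ obtained by applying a specified symbol to a specified tuple of its registers. For each answer bit, a query state specifies a successor state and fills its registers, without duplication, from the old registers and $t$. The machine is *liberal* if the queried terms are pairwise distinct along every path from the initial state.

The *language* of a machine is the set of oracles that it accepts. In a liberal machine, distinct registers hold distinct terms, and a discarded term never returns.

**Lemma 4.** *From two single-pass programs one can compute two liberal term machines that have the same language exactly when the programs are equivalent.*

*Proof.* Let $\Sigma$ contain the program's symbols and fields, the constants $\hat x$, a symbol $\mathsf{new}$, and the observation symbols introduced below. Nullary symbols are applied to $\iota$. We represent $e_i$ by $\mathsf{new}^i(\iota)$ and $\mathtt{NIL}$ by $\iota$. Let $\Sigma_{\rm fin}$ be the set of pointer fields.

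An oracle $I$ describes a Herbrand input. The bit of $R(\mathbf t)$ is its truth value. The bit of a root $\hat x$, or of a tree pointer $p(v)$, is $0$ when that pointer starts as $\mathtt{NIL}$. The forest is finite, and every Herbrand input arises in this way.

We encode an outcome by a finite set $O$ of *observation terms*. Divergence is $\varnothing$, and an error is $\{\mathsf{Err}(\iota)\}$. On termination, $O$ consists of:

- $\mathsf{Out}(\iota,\mathbf t)$, where $\mathbf t$ lists the outputs;
- $\mathsf{Freed}(v)$ for each freed cell of the initial forest;
- $\mathsf{Live}(v)$ for each fresh cell that is allocated at the end;
- $\mathsf{Set}_h(v,w)$ for each allocated cell $v$ whose field $h$ ends with a value $w$ different from its initial value.

For a fixed Herbrand input, the outcome and $O$ determine each other. The machine will accept when $\sum_{o\in O}I(o)$ is odd. The bits of observation terms can be chosen independently of the input, and two distinct finite sets have different parities for some choice. So the languages agree exactly when all outcomes agree.

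The registers hold $\iota$, the latest fresh cell, and the values of the variables. For each cell held by a variable, they also hold its initial and current field values. The finite control records:

- the program point and the roles of the registers;
- for each held cell, its tree (or that it is fresh), and whether it was freed;
- a table of the function applications and relation tests already evaluated whose arguments, and result in the case of a function, are still held by variables;
- the parity accumulated so far.

The machine begins by querying the initial values of the roots and data variables, and it queries the next fresh cell at each allocation. When a cell $v$ that no variable holds enters a variable, it does so for the first time, by Definition 1. The machine then queries $h(v)$ for the data fields and for the pointer fields of its tree. Pointer tests, reads, writes and frees are carried out in the finite control.

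A function application or relation test is queried unless it is in the table. Suppose it was evaluated before. Its arguments were held then and are held now, so they were held throughout. The same applies to the result of a function application. It is therefore in the table.

When a cell leaves its last variable, its fields and status are final. The machine then queries the cell's observation terms and updates the parity. On termination it does so for the remaining cells and for $\mathsf{Out}$, and accepts if the parity is odd. On an error it resets the parity and queries $\mathsf{Err}(\iota)$. Steps without queries are contracted, and an infinite sequence of them becomes rejection.

No term is queried twice under any oracle. A shortest path with a repeated query would be followed by some oracle, so the machine is liberal. ∎

From now on, $A$ and $B$ are liberal term machines with at most $k$ registers and $Q$ states each.

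## 4 Finite Descriptions of Counterexamples

An oracle on which $A$ accepts and $B$ runs forever is an infinite object. We show that it can be replaced by a small default rule with finitely many exceptions.

**Definition 3.** A *rule* is a finite $\Sigma$-algebra with a value for $\iota$. Its elements, called *colours*, each carry a bit, and the operations of $\Sigma_{\rm fin}$ return only colours with bit $0$. A *patch* $e$ is a finite partial map from terms other than $\iota$ to colours.

Under a rule and a patch, the colour of $t=f(\mathbf t)$ is $e(t)$ if this is defined. Otherwise it is the *default colour*, obtained by applying the operation $f$ to the colours of $\mathbf t$. The bits of the colours form an oracle $I_e$. Let $D(e)$ consist of $\iota$ and all subterms of terms in $\operatorname{dom}e$. The *size* of $e$ is $|D(e)|$.

Whether a machine accepts $I_e$ is decidable. Represent each register by its term if that lies in $D(e)$, and by its colour otherwise. This gives an exact finite-state simulation.

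**Lemma 5.** *If $A$ and $B$ have different languages, then they differ on some $I_e$ whose rule has at most $2k\cdot k!\cdot 2^kQ+k+2$ colours.*

*Proof.* Say $A$ accepts $I$ and $B$ does not. Let $S$ consist of $\iota$ and the terms queried by $A$. It is finite and closed under subterms. If $B$ rejects, use two colours with default bit $0$, and patch every term that either machine queries.

Otherwise $B$ queries infinitely many distinct terms. From some time on, every query has an argument outside $S$, and every query with top symbol in $\Sigma_{\rm fin}$ is answered $0$. The *type* of a configuration is its state together with the set of registers holding terms outside $S$. Steps with the two stated properties create terms outside $S$, so they form a graph on types.

From the type at that time there is an infinite path in this graph. Hence there is a path into a cycle of length $p_0\le 2^kQ$. Redirect $B$ along it and around the cycle forever. We obtain distinct queries $t_1,t_2,\dots$, with answers that agree with $I$ on $S$. The states and answers have period $p_0$ after some step $j_0$.

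For $j>j_0$, the term $t_j$ is no longer held after step $j+kp_0$. Otherwise, by periodicity, the $k+1$ terms $t_j,t_{j+p_0},\dots,t_{j+kp_0}$ would be held together. Each older term is eventually discarded or is *permanent*. There are at most $k$ permanent terms, and the position of each is eventually periodic, with a period of at most $k$ turns of the cycle.

Put $p=k!\,p_0$. There is then $j_1\ge j_0$ such that, for $j>j_1$, the residue of $j$ modulo $p$ determines the top symbol of $t_j$, its answer, and a description of each argument. The description is either a particular permanent term, or $t_{j-\delta}$ for a particular $\delta\in[kp_0]$. At least one argument is of the second kind, since $t_{j+p}\ne t_j$.

Let $m=2kp$. Give each permanent term its own colour, and give an argument $t_i$ of the second kind the colour $i\bmod m$. We claim that for $j>j_1$ the top symbol and the argument colours of $t_j$ determine $j\bmod m$.

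Suppose they agree for $j$ and $j'$. Increase $j$ or $j'$ by a multiple of $m$ so that one pair of corresponding arguments of the second kind coincides. The indices in every other such pair are congruent modulo $m$ and differ by less than $2kp_0\le m$, so they coincide too. Thus $t_j=t_{j'}$, and $j=j'$ by liberality. This proves the claim.

We can therefore define a rule that maps the top symbol and argument colours of $t_j$ to $j\bmod m$, for all $j>j_1$. Each colour carries the corresponding answer. Add two spare colours, with bits $0$ and $1$, and use the first for all values not yet specified. The condition on $\Sigma_{\rm fin}$ holds by the choice of the cycle.

Finally, patch all terms other than $\iota$ in $S\cup\{t_j:j\le j_1+kp_0\}$. Permanent terms get their own colours, the terms $t_j$ with $j>j_1$ get $j\bmod m$, and the rest get the spare colour with the required bit. By induction every later $t_j$ has colour $j\bmod m$. So $A$ accepts $I_e$, while $B$ runs forever. ∎

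It remains to bound, for each rule, the size of a smallest distinguishing patch.

## 5 Detecting Polynomials with Small Matrices

From here on, fields have characteristic two unless stated otherwise, and we freely adjoin indeterminates to them.

A *series* over a finite alphabet $\Gamma$ is a function from $\Gamma^*$ to the field. Series are multiplied by $(\varphi\psi)(w)=\sum_{w=uv}\varphi(u)\psi(v)$. A *polynomial* $g$ is a series with finite support, and its *rank* is the rank of the matrix $(g(uv))_{u,v}$. We put $\langle g,\varphi\rangle=\sum_u g(u)\varphi(u)$.

Given matrices $X_a$ for $a\in\Gamma$, write $X_u$ for their product along $u$. A series has *dimension* $d$ if it is $u\mapsto(X_u)_{pq}$ for some $d\times d$ matrices and indices $p,q$. It then also has every larger dimension.

**Theorem 6.** *Let $g$ be a nonzero polynomial in characteristic two, of rank at most $W$, supported on words of length at most $2^\ell$, where $\ell\ge1$ is an integer. Let $C\ge1+\ell\log W$ be an integer. Then $\langle g,\varphi\rangle\ne0$ for some series $\varphi$ of dimension $(2C)^{\lceil\sqrt\ell\rceil}$ over an extension field.*

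### 5.1 Few Names Suffice

For a function $F$ on $[r]^r$ and a position $i$, form the matrix with rows $(z_1,\dots,z_i)$, columns $(z_{i+1},\dots,z_r)$ and entries $F(z)$. The *cut rank* of $F$ is the largest rank of these matrices. We call the entries of $z$ *names*.

**Lemma 7.** *Suppose that $F$ has cut rank at most $W$, that $F(1,\dots,r)\neq0$, and that whether $F(z)$ vanishes depends only on which entries of $z$ are equal. Then $F(z)\ne0$ for some $z$ with at most $1+\lceil\log r\rceil\log W$ distinct names.*

*Proof.* At level $j$, divide the positions into consecutive blocks of length $2^j$, the last possibly shorter. We maintain a tuple $z$ with $F(z)\ne0$ in which different blocks use disjoint sets of names, each of size at most $1+j\log W$. At level $0$, take $(1,\dots,r)$.

Merge sibling blocks one pair at a time. Choose a largest partial matching between their name sets such that identifying matched names keeps $F$ nonzero, and make this identification. Let $a_1,\dots,a_s$ and $b_1,\dots,b_s$ be unmatched names of the left and right block, with $s$ as large as possible. The merged block has $s$ more names than the larger sibling.

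For $U,V\subseteq[s]$, rename $a_i$ to $b_i$ in the left block for $i\in U$, and $b_i$ to $a_i$ in the right block for $i\in V$. If $U=V$, the equality pattern is unchanged, so $F$ is nonzero. If $U\ne V$, the pattern comes from a larger matching, so $F$ is zero. The cut between the blocks thus has a nonsingular diagonal submatrix of order $2^s$. Hence $s\le\log W$. ∎

### 5.2 Reusing a Counter

The obvious way to concatenate $P$ series multiplies their dimension by $P$, to count the factors. The next lemma instead counts in a $P$-dimensional space that the series already use. We deform the series so that their leading terms act on that space as scalars.

**Lemma 8.** *Let $P=2^\sigma$ with $\sigma\ge1$, and let $C\ge1+\sigma\log W$ be an integer. Suppose that the polynomial $g$ has rank at most $W$, that $\varphi_1,\dots,\varphi_P$ have dimension $dP$, and that $\langle g,\varphi_1\cdots\varphi_P\rangle\ne0$. Then $\langle g,\varphi\rangle\ne0$ for some $\varphi$ of dimension $CdP$.*

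*Proof.* **Lifting.** The Weyl algebra $\mathcal W$ has generators $x_1,\dots,x_\sigma,\partial_1,\dots,\partial_\sigma$. They commute, except that $\partial_jx_j-x_j\partial_j=1$. The ordered monomials $x^\alpha\partial^\beta$ form a basis.

Let $U_j$ and $V_j$ be multiplication by $x_j$ and differentiation by $x_j$ on the $P$-dimensional space of polynomials modulo $(x_1^2,\dots,x_\sigma^2)$. Differentiation is well defined because the characteristic is two. These matrices satisfy the relations of $\mathcal W$. The products $U^\alpha V^\beta$ with $\alpha,\beta\in\{0,1\}^\sigma$ span all $P\times P$ matrices. This is immediate for $\sigma=1$, and the general case is a tensor power.

For each letter $a$, let $\tilde X_a(\theta)$ be a $d\times d$ matrix over $\mathcal W$ whose entries are linear combinations of these $P^2$ monomials. Here $\theta$ is the tuple of all coefficients, for all letters. For $\mathbf p,\mathbf q\in[d]^P$ and independent tuples of indeterminates $\theta_1,\dots,\theta_P$, put

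$$\Psi_{\mathbf p\mathbf q}=\sum_{u_1,\dots,u_P}g(u_1\cdots u_P)\ \tilde X_{u_1}(\theta_1)_{p_1q_1}\otimes\cdots\otimes\tilde X_{u_P}(\theta_P)_{p_Pq_P}.$$

Substituting $U,V$ and suitable values of $\theta_i$ recovers the matrices of $\varphi_i$. So $\langle g,\varphi_1\cdots\varphi_P\rangle$ is an entry of an image of some $\Psi_{\mathbf p\mathbf q}$, and not all of these tensors vanish.

Expand them in the basis of ordered monomials, and let $m$ be the largest total degree in the Weyl generators that occurs in any of them. In the degree-$m$ part of $\Psi_{\mathbf p\mathbf q}$, replace the generators $x,\partial$ of the $i$-th factor by tuples of commuting indeterminates $\xi_i,\eta_i$. This gives an ordinary polynomial $G_{\mathbf p\mathbf q}(\omega_1,\dots,\omega_P)$, where $\omega_i=(\theta_i,\xi_i,\eta_i)$. At least one of these polynomials is nonzero.

**Scalar leading terms.** Let $t$ be a new indeterminate. For $z\in[P]$, the substitution

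$$x_j\mapsto U_j+t\,\xi_{z,j}I,\qquad \partial_j\mapsto V_j+t\,\eta_{z,j}I$$

respects the relations of $\mathcal W$. Let $X^z_a$ be the $dP\times dP$ image of $\tilde X_a(\theta_z)$. The monomial $x^\alpha\partial^\beta$ maps to $t^{|\alpha|+|\beta|}\xi_z^\alpha\eta_z^\beta I$ plus lower powers of $t$. Write $[X]_{pq}$ for a $P\times P$ block of $X$. For all $\mathbf p,\mathbf q$ and all $z\in[P]^P$ we obtain

$$\sum_{u_1,\dots,u_P} g(u_1\cdots u_P)\bigotimes_{i=1}^P[X^{z_i}_{u_i}]_{p_iq_i}
=t^m\,G_{\mathbf p\mathbf q}(\omega_{z_1},\dots,\omega_{z_P})\,I+\text{lower powers of }t.\tag{1}$$

**Few names.** Fix $\mathbf p,\mathbf q$ with $G_{\mathbf p\mathbf q}\ne0$, and put $F(z)=G_{\mathbf p\mathbf q}(\omega_{z_1},\dots,\omega_{z_P})$. Then $F(1,\dots,P)\neq0$, and permuting the $\omega_z$ shows that vanishing depends only on the equality pattern.

A fixed diagonal entry of the left side of (1) has the form $\langle g,\psi_{1,z_1}\cdots\psi_{P,z_P}\rangle$. Each of its cut matrices factors through $(g(uv))_{u,v}$, so its minors of order $W+1$ vanish. The coefficient of $t^{m(W+1)}$ in such a minor is the corresponding minor for $F$. Hence $F$ has cut rank at most $W$. By Lemma 7, $F(\lambda)\ne0$ for some $\lambda$ whose set $\Lambda$ of names has size at most $C$.

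**Counting.** Put $X_a=\bigoplus_{z\in\Lambda}X^z_a$, indexed by $(\Lambda\times[d])\times[P]$. With $\mathbf e$ denoting matrix units, define

$$J=\sum_{i=1}^{P-1}\mathbf e_{(\lambda_i,q_i),(\lambda_{i+1},p_{i+1})}\otimes\mathbf e_{i,i+1},
\qquad
S=\sum_{u_1,\dots,u_P} g(u_1\cdots u_P)\,X_{u_1}JX_{u_2}J\cdots JX_{u_P}.$$

The matrix $S$ is a linear image, independent of $t$, of the tensors in (1). In its coefficient of $t^m$, therefore, only the copies of $J$ act on the index in $[P]$. Among products of $P-1$ units $\mathbf e_{i,i+1}$, the only nonzero one is $\mathbf e_{1,2}\mathbf e_{2,3}\cdots\mathbf e_{P-1,P}$. So the $i$-th copy of $J$ contributes only its $i$-th summand. The entry of $S$ in row $(\lambda_1,p_1,1)$ and column $(\lambda_P,q_P,P)$ thus has $t^m$-coefficient $F(\lambda)$, and $S\ne0$.

Finally, take another indeterminate $t'$, and put $Y=\sum_{i=0}^{P-1}(t'J)^i$ and $X'_a=YX_a$. The coefficient of $(t')^{P-1}$ in $\big(\sum_u g(u)X'_u\big)Y$ is $S$. Hence some entry of $\sum_u g(u)X'_u$ is nonzero, and it defines $\varphi$. ∎

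*Proof of Theorem 6.* Let $\sigma=\lceil\sqrt\ell\rceil$ and $P=2^\sigma$. Choose a word in the support of $g$. Its indicator is a product of $P^\sigma\ge2^\ell$ series, each the indicator of a letter or of the empty word. All of these have dimension $P$.

Divide the factors into consecutive groups of $P$, and treat the groups one at a time. If $\psi$ and $\psi'$ are the products before and after a group, then $u\mapsto\langle g,\psi\,u\,\psi'\rangle$ is a polynomial of rank at most $W$. Lemma 8 replaces the group by one series while keeping the pairing nonzero. Each round divides the number of factors by $P$ and multiplies their dimension by $C$. After $\sigma$ rounds, one series remains, of dimension $C^\sigma P=(2C)^\sigma$. ∎

*Remark.* A noncommutative branching program with $s$ nodes has degree and rank at most $s$. If it is nonzero, it is therefore nonzero on matrices of dimension $2^{O(\sqrt{\log s}\,\log\log s)}$. So nonzero identities of $d\times d$ matrices over an infinite field of characteristic two need branching programs of size superpolynomial in $d$. The same holds over $\mathbb Q$: scale an identity to have coprime integer coefficients and reduce it modulo two, which does not increase its rank.

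## 6 Small Witnesses for Multi-Head Tree Automata

Trees in this section are finite, ordered, and labelled by a finite ranked alphabet.

**Definition 4.** A *$K$-head automaton* $\mathcal A$ has finitely many states, each with a fixed number of heads, at most $K$. Initial states have one head and final states have none. A transition specifies a source state, one of its heads, a letter and a target state. It reads that letter at the head's node, replaces the head by one head on each child, and reorders the heads in a specified way. The transitions form a finite multiset. A run on $T$ starts in an initial state at the root and ends in a final state. The value $\mathcal A(T)\in\mathbb F_2$ is the parity of the number of runs.

A run reads every node exactly once. We may assume that all letters have rank at most $K$.

**Theorem 9.** *There is an absolute constant $c$ such that every nonzero $K$-head automaton with $N$ states is nonzero on a tree of size at most $\max(N^2,2^{cK^3})$.*

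### 6.1 Spines, Generators and Cuts

A *spine* of a tree is a path from the root to a leaf, and its *side trees* are the subtrees hanging off it. The *order* of a tree is the least $j\ge1$ such that some spine has only side trees of order less than $j$.

A tree with a run has order at most $K$. Indeed, the spine leading to the last node read carries a head until the end. Each side tree is therefore traversed with at most $K-1$ heads, and induction applies.

A *generator* $H$ is a top-down weighted tree automaton. It has $|H|$ states, a start state, and a weight for every production $s\to a(s_1,\dots,s_m)$. The value $H(T)$ is the sum, over derivations of $T$, of the products of their weights. Put

$$\langle\mathcal A,H\rangle_n=\sum_{|T|=n}\mathcal A(T)H(T).$$

**Lemma 10.** *If $\mathcal A$ vanishes on trees smaller than $n$, and $\langle\mathcal A,H\rangle_n\ne0$, then $n<N|H|^K$.*

*Proof.* Attach a state of $H$ to every head of $\mathcal A$, and expand it by a production when that head reads. This weighted transition system has at most $N|H|^K$ states. With $M$ its transition matrix, $\langle\mathcal A,H\rangle_j=\alpha M^j\beta$ for fixed vectors $\alpha,\beta$. This sequence is first nonzero at $j=n$, so the Cayley–Hamilton theorem gives the bound. ∎

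A *pattern* is a tree whose leaves carry generators and whose inner nodes carry linear combinations of letters of the appropriate rank. It denotes a generator, with one state for each inner node in addition to the states at its leaves. Its *size* is this number of states. Ordinary trees are patterns.

A *context* is a pattern in which one leaf is a hole. A *link* is a context whose hole is a child of the root. Juxtaposition denotes substitution into the hole.

**Lemma 11.** *Let $E$ be a context, $\Gamma$ a finite set of links, and $L$ a pattern, of total size less than $s$. Then $g(u)=\langle\mathcal A,EuL\rangle_n$, for $u\in\Gamma^*$, vanishes when $|u|\ge n$ and has rank at most $1+nNs^K$.*

*Proof.* The first assertion holds because $L$ and each link contribute at least one node. For the second, write $u=u_1u_2$ with $u_1$ nonempty. Cut each path of the product system just after it reads the root of the last link of $u_1$. No node of $u_2L$ has been read yet.

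At the cut, one head is at the start of $u_2L$. Every other head is at a state of $E$ off the path to the hole, or at a state in a side pattern of a link. What a state of the latter kind generates depends on the link as a member of $\Gamma$, and not on its position in $u_1$.

Record the state of $\mathcal A$, these descriptions of its heads, and the number of steps remaining. There are at most $nNs^K$ records. The total weight of reaching a record depends only on $u_1$, and the total weight of continuing from it depends only on $u_2$. The row of the empty word adds at most one to the rank. ∎

### 6.2 Compressing a Witness

The following parameters are used here and in Section 7:

$$\ell=\lceil\log n\rceil,\quad W=n^{12K},\quad C=1+12K\ell^2,\quad d=(2C)^{\lceil\sqrt\ell\rceil},\quad Z=3CK.$$

If $K\le\ell^{1/3}$, the logarithm of $(dZ^K)^K$ is $O(\ell^{5/6}\log\ell)$. We can therefore fix $c$ so that $n>2^{cK^3}$ implies

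$$(dZ^K)^K\le n^{1/4}.\tag{2}$$

When $N\le n^{4K}$ and $s\le n^6$, Lemma 11 gives rank at most $W$. For $r\le n$, Lemma 7 then gives at most $C$ names, and Theorem 6 gives dimension $d$.

*Proof of Theorem 9.* Let $T$ be a smallest tree with $\mathcal A(T)\ne0$, and suppose that its size $n$ exceeds both bounds. Call a pattern *good* if it has nonzero pairing with $\mathcal A$ at size $n$ and is obtained from $T$ by replacing disjoint subtrees with generators of at most $n$ states each. The tree $T$ is good.

*Claim. In a good pattern, an untouched subtree of order at most $j\le K$ can be replaced by a generator with at most $dZ^j$ states so that the pattern stays good.*

We use induction on $j$, noting that $dZ^j\le n$ by (2). Choose a spine whose side trees have order less than $j$. Replace the side trees, one at a time, by generators with $d'=dZ^{j-1}$ states, padding where needed. For $j=1$ there are none. The pattern is now $E\gamma_1\cdots\gamma_rL$, where the $\gamma_i$ are links and $L$ is a leaf. If $r=0$ we are done.

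For each name $z\in[r]$, take generators $H_{z,1},\dots,H_{z,K}$ with $d'$ states each, all of whose weights are new independent indeterminates. Let $\gamma_i^z$ be $\gamma_i$ with the generator at each side position $m$ replaced by $H_{z,m}$. Put

$$F(z)=\langle\mathcal A,E\gamma_1^{z_1}\cdots\gamma_r^{z_r}L\rangle_n .$$

Then $F(1,\dots,r)\ne0$, since it specializes to the pairing with the good pattern. Vanishing depends only on the equality pattern of $z$. The context $E$ and each of the $r^2$ links have size at most $n^2$, so Lemma 11 bounds the cut rank by $W$. Lemma 7 yields $z$ with $F(z)\ne0$ and at most $C$ names.

Let $\Gamma=\{\gamma_i^{z_i}:i\in[r]\}$. Apply Theorem 6 to the nonzero polynomial $g(u)=\langle\mathcal A,EuL\rangle_n$. It gives $\varphi(u)=(X_u)_{pq}$ of dimension $d$ with $\langle g,\varphi\rangle\ne0$.

We build a generator for $\sum_u\varphi(u)\,uL$. Its states are $[d]$, with start state $p$, together with the states of the at most $CK$ generators used in $\Gamma$. Each link $\gamma$ contributes weight $(X_\gamma)_{ss'}$ to the production from $s$ that has the root letter of $\gamma$, the state $s'$ at the hole, and the start states of its side generators elsewhere. The state $q$ also produces $L$, with weight $1$. There are at most $d+CKd'\le dZ^j$ states, and the new pairing is $\langle g,\varphi\rangle$. This proves the claim.

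Apply the claim to $T$ itself. Lemma 10 and (2) give $n<N(dZ^K)^K<n^{3/4}$, a contradiction. ∎

## 7 Deciding Equivalence

Fix the machines $A,B$ and a rule. We encode the term graph of a patch as a tree, recording the shared subterms by names. Lemma 7 will show that few names are needed, so that Theorem 9 applies.

### 7.1 Cancelling Runs That Ignore the Patch

Let $h(e)\in\mathbb F_2$ be $1$ when exactly one of $A,B$ accepts $I_e$. Put $\hat h(e)=\sum_{e'\subseteq e}h(e')$. If $e$ is inclusion-minimal with $h(e)=1$, then $\hat h(e)=1$. Conversely, $\hat h(e)=1$ implies $h(e')=1$ for some $e'\subseteq e$.

**Lemma 12.** *The value $\hat h(e)$ is the parity of the number of pairs $(M,e')$, with $M\in\{A,B\}$ and $e'\subseteq e$, such that $M$ accepts $I_{e'}$ and queries every term of $D(e)\setminus\{\iota\}$.*

*Proof.* The queried terms, together with $\iota$, are closed under subterms. So an accepting run that is not counted misses a term of $\operatorname{dom}e$. Take the first such term in a fixed order, and toggle its membership in $e'$. No queried term changes colour, so the run is unchanged. This pairs off the accepting runs that are not counted. ∎

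### 7.2 Encoding Patches as Trees

Let $\alpha$ be the largest arity in $\Sigma$, and put $b=|\Sigma|k^\alpha$ and $K=kb$. Given a finite set $\Lambda$ of names, we use letters $(f,\kappa,\lambda,\mu,m)$ of rank $m\le b$. Here $f\in\Sigma\cup\{\iota\}$, $\kappa$ is a colour or $*$, $\lambda\in\Lambda$, and $\mu$ is a tuple of names whose length is the arity of $f$. We call $\lambda$ the name of the node.

**Definition 5.** A *decoding* of a tree is a patch $e$ together with a bijection $\tau$ from the nodes to $D(e)$ such that:

1. the root maps to $\iota$, and the parent of any other node $v$ maps to an argument of $\tau(v)$;
2. in the label of $v$, the symbol $f$ is the top symbol of $\tau(v)$, and $\kappa$ is $e(\tau(v))$, or $*$ if this is undefined;
3. $\mu$ lists the names of the nodes that map to the arguments of $\tau(v)$.

Put $\Phi(T)=\sum_{(e,\tau)}\hat h(e)$, summed over the decodings of $T$. This value is invariant under injective renaming.

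**Lemma 13.** *On trees with names in $\Lambda$, the function $\Phi$ is computed by a $K$-head automaton with at most $N_0|\Lambda|^K$ states. Here $N_0$ is an elementary function of the sizes of $A$, $B$ and the rule.*

*Proof.* It suffices to put the runs on $T$ in bijection with the quadruples $(e,\tau,M,e')$, where $(e,\tau)$ decodes $T$ and $(M,e')$ is counted in Lemma 12.

The automaton chooses $M$, simulates it, and *marks* the terms of $D(e)$. For each register it stores the colour of the term and whether the term is marked. A marked term has a name and *owns* the heads on the unread children of its node. It also has a flag saying whether it is *justified*, meaning that it is $\iota$, is in the domain of $e$, or has been an argument of a marked term. This gives the stated numbers of heads and states.

The first step reads the root, which must have $f=\iota$ and $\kappa=*$. It marks $\iota$, records its name, and gives it the new heads. A query $t=f(\mathbf t)$ is then simulated in one of two ways.

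- *Silently.* The term $t$ is unmarked and gets its default colour.
- *By reading.* All arguments must be marked. The automaton reads with a head owned by one of them, and checks $f$ and $\mu$. It marks $t$, stores its name, gives it the new heads, and updates the flags. If $\kappa=*$, then $t$ gets its default colour. Otherwise there are two transitions, which give $t$ the colour $\kappa$ or the default colour, according to whether $t$ is put in $\operatorname{dom}e'$.

The bit of the colour answers the query. A marked term may be discarded only if it is justified and owns no head. A state is final if $M$ accepts and every marked term still held meets these two conditions.

By liberality, the terms queried in a run are distinct. The marked terms are closed under subterms and are all justified, so they form $D(e)$ for the patch $e$ given by the labels. The run therefore defines a quadruple, and it simulates $M$ on $I_{e'}$.

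Conversely, a quadruple dictates every choice, and the choices are legal. When $\tau(v)$ is queried, the term of the parent of $v$ is among its arguments and owns the head at $v$. A discarded term never returns, so all its uses as an argument precede its discarding. By then it is justified and owns no head.

It remains to remove silent steps. From any state the silent step is deterministic. Suppose that a maximal silent stretch of an accepting run repeats a state. Then the stretch ends on a silent cycle. The machine does not accept there, so the next step reads, and its arguments are all marked. Following the silent cycle forever instead gives a path of $M$ with infinitely many queries whose arguments lie among the finitely many terms marked so far. This contradicts liberality. We may therefore fold each silent stretch without repetition into the preceding reading step, which gives a finite multiset of transitions. ∎

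### 7.3 Bounding the Patch

**Lemma 14.** *If some patch distinguishes $A$ and $B$, then one of size at most $\max(N_0^4,2^{cK^3})$ does.*

*Proof.* Choose $e$ of least size $n$ with $\hat h(e)=1$. Some subpatch of $e$ distinguishes the machines, so it suffices to bound $n$. Suppose that $n$ exceeds both bounds. By minimality, $\Phi$ vanishes on all trees smaller than $n$.

By Lemma 12, some run queries all of $D(e)\setminus\{\iota\}$. Make each of these terms a child of its most recently created argument. All arguments of a child of $t$ are held just after $t$ is created, so $t$ has at most $b$ children. Order the children arbitrarily, give all nodes distinct names, and label them as in Definition 5.

The resulting tree $T$ has exactly one decoding, since the names force the term at each node, by induction on creation time. Thus $\Phi(T)=1$. By Lemma 13, $T$ has a run, so its order is at most $K$.

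Take $\Lambda=[n^3]$. The automaton for $\Phi$ then has at most $n^{4K}$ states. For a naming $\nu$ of the nodes by $\Lambda$, let $T_\nu$ be the pattern with the shape of $T$ in which node $v$ carries

$$\sum_\mu y_{v,\mu}\,(f_v,\kappa_v,\nu(v),\mu,m_v).$$

The components $f_v,\kappa_v,m_v$ are those of $T$, and the $y_{v,\mu}$ are independent indeterminates. At a leaf, this sum is a one-state generator.

Call $\nu$ *good* if $\langle\Phi,T_\nu\rangle_n\ne0$. Equivalently, some choice of the tuples $\mu$ gives a tree on which $\Phi$ is $1$. Goodness depends only on which nodes have equal names, and injective namings are good.

*Claim. Let $\nu$ be good, and take a subtree of order at most $j\le K$ whose names are distinct and unused outside it. This subtree can be renamed with at most $Z^j$ names, still unused outside it, so that the naming stays good.*

Choose a spine whose side trees have smaller order, and treat them in turn by induction. Write the pattern as $E\gamma_1\cdots\gamma_rL$, where we may assume $r\ge1$. Each link uses at most $1+KZ^{j-1}\le n$ names, and these occur nowhere else. Number the names of each link from $1$.

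Reserve $r$ disjoint palettes of $n$ unused names. Let $\gamma_i^z$ be $\gamma_i$ with its $m$-th name replaced by the $m$-th name of palette $z$, for every $m$. Put

$$F(z)=\langle\Phi,E\gamma_1^{z_1}\cdots\gamma_r^{z_r}L\rangle_n.$$

This is nonzero at $(1,\dots,r)$, and its vanishing depends only on the equality pattern of $z$. Lemma 11 bounds its cut rank by $W$, so by Lemma 7 at most $C$ palettes suffice. Counting the name of the leaf $L$, the subtree now uses at most $C(1+KZ^{j-1})+1\le Z^j$ names. This proves the claim.

Applied to $T$, the claim gives a tree of size $n$ on which $\Phi$ is $1$ and whose nodes have at most $Z^K$ names. This tree has a decoding, so its tuples $\mu$ use only those names. For this set of names, Lemma 13 and (2) give an automaton with at most $N_0Z^{K^2}<n^{1/2}$ states. Its smallest nonzero tree has size $n$, contradicting Theorem 9. ∎

*Proof of Theorem 1.* Construct $A$ and $B$ by Lemma 4. Enumerate the rules within the bound of Lemma 5 and, for each rule, the patches within the bound of Lemma 14. Compare $A$ and $B$ on each oracle $I_e$, using the finite-state simulation of Section 4. The programs are equivalent exactly when no difference is found. The machines, both bounds, and the simulations all have elementary size. ∎

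## 8 Related Work

Mathur et al. [2019] introduced coherent uninterpreted programs, and Mathur et al. [2020] extended them to forests with destructive updates. Our language, the single-pass condition, and the table in Lemma 4 are adapted from those papers. They decide safety properties of one program, and they allow data equality. Alur and Černý [2011] decide equivalence of programs that scan one list with one advancing pointer. Their data has an interpreted order and equality but no functions, so the two results are incomparable. Faella and Parlato [2025] reduce verification of tree-manipulating programs to constrained Horn clauses, without decidability in general.

Equivalence of unrestricted schemas is undecidable [Paterson 1967; Luckham et al. 1970]. Known decidable classes include progressive schemas [Paterson 1967] and through schemas [Sabelfeld 1990]. Another is the class of structured schemas that are free, liberal and linear, meaning that no symbol occurs twice [Danicic et al. 2007]. Danicic et al. [2017] review this history. Corollary 2 places no restriction on arities, control flow or repeated symbols.

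Harju and Karhumäki [1991] decided multitape equivalence by counting runs over a division ring. Worrell [2013] gave a proof through matrix identities. We also count runs and evaluate on matrices, but we use no division ring, and so need the matrices to be small. Lemma 12 is in the spirit of the arithmetization of read-once branching programs by Blum et al. [1980].

By Amitsur and Levitzki [1950], the least degree of an identity of $d\times d$ matrices is $2d$. Bogdanov and Wee [2005] used this for identity testing, and conjectured that such identities need branching programs of exponential size. Theorem 6 gives a superpolynomial bound, which is weaker than their conjecture. Explicit hitting points for branching programs, such as those of Forbes and Shpilka [2013] and Lu [2026], use matrices of polynomial dimension, too large for Lemma 10.

The rank measure is that of Nisan [1991]. Lemma 7 combines a fooling-set argument with a halving recursion like that of Forbes and Shpilka. The matrix representations of the Weyl algebra in positive characteristic are classical [Revoy 1973]. The idea of computing in space that is already occupied comes from catalytic computation [Buhrman et al. 2014].

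## 9 Conclusions and Future Work

We have shown that equivalence is decidable for single-pass programs on finite forests whose data is tested only by uninterpreted relations, and hence for liberal schemas. The comparison covers termination, memory errors, outputs and the whole final heap.

The procedure enumerates candidate counterexamples and is not practical, and the exact complexity of the problem remains open. We have not treated equivalence up to a renaming of fresh cells, which would let two programs allocate in different orders. Finally, Proposition 3 compares values to which functions are later applied. It leaves open the case in which equality is tested only on keys that are never passed to a function.
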